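\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{properties}{Properties}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\relu}{{\rm ReLU}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathbf e}
\newcommand{\M}{\mathsf M}
\newcommand{\Pw}{\mathsf P}

\begin{document}

\title{ReLU Deep Neural Networks with Skip Connections:\\ A Spectral Hierarchical Basis and Optimal Neuron Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many neurons a ReLU deep neural network (DNN) needs for uniform approximation when all skip connections and arbitrary real weights are allowed.
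First, for every $\delta>0$ we construct $C_\delta m+(\frac12+\delta)\log_2(1/\varepsilon)$ neurons whose span contains $\varepsilon$-approximations of all Chebyshev polynomials of degree at most $m$. For $\varepsilon<1/(2m)$, at least $m+\frac12\log_2(1/\varepsilon)-O(\log m)$ are necessary.
Hence one fixed sequence of neurons approximates every analytic function on a closed interval at a geometric rate, with only the output layer depending on the function.
Second, for Gevrey functions of order $s\ge1$ on $[-1,1]^d$, the worst-case number of neurons has the exact order $(\log(1/\varepsilon))^{\max\{1,(sd+1)/3\}}$. In particular, geometric convergence holds for all analytic functions if and only if $d\le2$.
Finally, with $N$ neurons, every entire function of two variables whose Hessian determinant is not identically zero has the same best error $2^{-N+o(N)}$ as $xy$. Every non-affine univariate Gevrey function of order $s<2$ has the same best error $4^{-N+o(N)}$ as $x^2$. These two statements fail for bivariate analytic functions and for $s=2$, respectively.
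\end{abstract}

\section{Introduction}\label{sec:intro}
Deep neural networks (DNNs) with the activation $\relu(x)=\max\{0,x\}$ are piecewise linear, yet they approximate smooth functions almost as well as spectral methods do. The usual explanation starts from the identity
\begin{equation}\label{eq:square}
x^2=x-\sum_{\ell\ge1}4^{-\ell}g_\ell(x),\qquad g_\ell(x)=\dist(2^\ell x,2\Z),\qquad x\in[0,1],
\end{equation}
in which each sawtooth function is obtained from the previous one by a small network \cite{telgarsky,yarotsky17}. It gives one multiplication to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ neurons, and polynomials are then assembled one multiplication at a time. In this way, \cite{ewang} obtained the error $\exp(-cL^{1/(2d)})$ for convergent power series in $d$ variables with fixed width and depth $L$. For analytic functions, \cite{osz} obtained $\exp(-cW^{1/(d+1)})$ with $W$ weights, and \cite{lsw} recently gave bounds in terms of both width and depth. The Chebyshev polynomials of degree at most $m$ are emulated in \cite{os} with size $O(m\log m+m\log(1/\varepsilon))$. Because the degree and the number of correct digits are multiplied, these constructions do not recover the geometric convergence of \eqref{eq:square} in the number of neurons.

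He, Li, and Xu \cite{hlx} recognized \eqref{eq:square} as a hierarchical basis expansion, and the corresponding scheme for $xy$ as a finite element interpolation. They asked whether this super-approximation extends to other functions. For the basis $\{g_\ell\}$ their answer is negative: its only $C^3$ expansions are quadratics. Huang and Zhang \cite{hz} proved the same for geometrically weighted iterates of any piecewise linear map. Two questions remain. Is there another sequence of neurons whose span is rich? And for which functions can a network converge as fast as it does for $x^2$ and $xy$?

In this paper, we answer the first question, and we answer the second on the scale of Gevrey classes. Our main finding is that degree and accuracy can be paid for \emph{additively}. The least number $N$ of neurons whose span approximates all Chebyshev polynomials of degree at most $m$ within $\varepsilon<1/(2m)$ satisfies
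\begin{equation}\label{eq:additive}
m+\tfrac12\log_2\tfrac1\varepsilon-C\log m\ \le\ N\ \le\ C_\delta m+\left(\tfrac12+\delta\right)\log_2\tfrac1\varepsilon
\end{equation}
for every $\delta>0$ (Theorem~\ref{thm:features}). This produces a single sequence of neurons whose first $N$ members are as good as the polynomials of degree $cN$, up to an exponentially small term (Corollary~\ref{cor:basis}). When the hidden weights may depend on the target, the same construction gives geometric convergence for all analytic functions of \emph{two} variables. More generally, we determine the worst-case order of the neuron count for every Gevrey order $s$ and every dimension $d$ (Theorem~\ref{thm:order}). We also show that the exact rate of $x^2$ persists for non-affine univariate functions of order $s<2$, and that of $xy$ for bivariate entire functions whose Hessian is somewhere nonsingular (Theorem~\ref{thm:sharp}). Neither persists on the critical classes $sd=2$.

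Throughout, we count neurons, allow connections between non-neighboring layers as in \cite{yarotsky17}, and put no bound on the weights. The works \cite{ewang,osz,lsw,os} also control the number of weights or the width of a layered network, and we make no claim about those measures.

The key step is that a long vector can be multiplied by a variable integer or root of unity with $O(1)$ neurons per entry. It combines Toom's multiplication by interpolation \cite{toom}, the packing of several values into one polynomial \cite{fy}, and approximate bilinear algorithms \cite{bini}. We also use the doubling blocks of digits of the bit-burst method \cite{brent,chud}, Good's prime factor splitting \cite{good}, and the baby-step giant-step evaluation of \cite{ps}. Other borrowed tools are credited where they appear.

Section~\ref{sec:prelim} fixes the network class and its elementary operations. Section~\ref{sec:product} treats products of a scalar and a vector. In Section~\ref{sec:basis}, we build the hierarchical basis and prove \eqref{eq:additive}. In Section~\ref{sec:extend}, we derive the results for smooth functions, and Section~\ref{sec:conclusion} contains some final remarks.

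\section{Preliminary results of ReLU DNNs}\label{sec:prelim}
We write $\log=\log_2$, $\e(t)=\exp(2\pi{\rm i}t)$, and $\langle z\rangle=\dist(z,\Z)$. The uniform norm on $[-1,1]^d$ is $\|\cdot\|$. The space $\mathcal P_m$ consists of the polynomials of degree at most $m$ in each variable, and $E_m(f)=\dist(f,\mathcal P_m)$. Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on their subscripts.

\subsection{ReLU DNNs with skip connections}
A network with input $x\in\R^d$ and $N$ neurons is a sequence
\begin{equation}\label{eq:net}
\phi_i(x)=\relu\big(A_i(x,\phi_1(x),\dots,\phi_{i-1}(x))\big),\qquad i=1,\dots,N,
\end{equation}
where each $A_i$ is affine. Its outputs are any elements of
\[
V_N={\rm span}\{1,x_1,\dots,x_d,\phi_1,\dots,\phi_N\}.
\]
This includes the classical and the ResNet-type classes of \cite{hlx}. Affine operations are free, and a complex number is treated as a pair of reals. We denote by $N(f,\varepsilon)$ the least $N$ for which some output $\Phi$ satisfies $\|f-\Phi\|\le\varepsilon$.

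\subsection{Elementary operations}
The following devices are standard; see, e.g., \cite{ls,yarotsky18}.

\begin{properties}\label{prop:basic}\leavevmode
\begin{enumerate}
\item An absolute value $|z|=2\relu(z)-z$, a maximum, or a minimum takes one neuron. Clipping to an interval, or a median of a fixed number of values, takes $O(1)$ neurons.
\item \emph{Test.} For $\kappa>0$, the function $\kappa^{-1}(\relu(z-t)-\relu(z-t-\kappa))$ equals the indicator of $z>t$ whenever $|z-t|\ge\kappa$.
\item \emph{Switch.} If $b\in\{0,1\}$ and $|z|\le R$, then
\[
bz=\relu(z-R(1-b))-\relu(-z-R(1-b)).
\]
\item If $0\le z<2^K$ and $\langle z\rangle\ge\kappa$, then $K$ successive tests give the bits of $\lfloor z\rfloor$. Hence, for numbers of modulus at most $2^K$, $O(K)$ neurons suffice to round a number within $1/4$ of an integer, to take the floor of a number that has only finitely many possible values, or to multiply a bounded real by such an integer.
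\end{enumerate}
\end{properties}

We say that a map on a compact set has \emph{cost} at most $N$ if it is a uniform limit of maps computed with $N$ neurons. Real and complex arguments always range over an arbitrary bounded set, which affects the weights but not the cost. Costs are subadditive under composition: fix the outer network first, and then choose the inner tolerance small relative to its Lipschitz constant.

Tests fail near their thresholds. As in \cite{lsyz}, we run several copies with different thresholds and take a median. If a majority of the copies lie within $\varepsilon$ of the target, then so does their median. When copies are introduced in several successive steps, we take iterated medians, starting with the last step.

\subsection{A lower bound from linear regions}
The next lemma is a quantitative form of the counting argument in \cite{telgarsky,yarotsky17}.

\begin{lemma}\label{lem:regions}
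Let $g$ be a polynomial of total degree at most $m$ with $|\det\nabla^2g|\ge a>0$ on a cube $Q\subset[-1,1]^d$. Then
\[
N(g,\varepsilon)\ge\frac d2\log\frac1{m^4\varepsilon}+\log(|Q|\sqrt a)-C.
\]
\end{lemma}
\begin{proof}
Let $\Phi$ have $N$ neurons and $\|g-\Phi\|\le\varepsilon$. Each of the $2^N$ activation patterns holds on a convex set, where $\Phi$ is affine. By John's theorem, one of these sets contains an ellipsoid $\{x_0+Au:|u|\le1\}\subset Q$ with $|\det A|\ge c2^{-N}|Q|$. The polynomial $(g-\Phi)(x_0+Au)$ is bounded by $\varepsilon$ for $|u|\le1$. Markov's inequality on each diameter shows that the eigenvalues of $A^T\nabla^2g(x_0)A$ have modulus at most $m^4\varepsilon$. Thus $a(\det A)^2\le(m^4\varepsilon)^d$.
\end{proof}

\section{ReLU DNN for the product of a scalar and a vector}\label{sec:product}
In this section, we show that products with a common factor can share almost all of their neurons.

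\subsection{Integers and roots of unity}
For $K\ge1$, let $\M(D,K)$ be the cost of $(y,v)\mapsto yv$, where $v\in\R^D$ and $y$ is an integer in $[0,2^K)$. Signed multipliers reduce to this case by adding a constant. Properties~\ref{prop:basic} give $\M(D,K)\le CDK$.

All our improvements come from one identity. Let $Y$ be a polynomial of degree less than $T$, let $B\in\C$, and let $v_1,\dots,v_g$ be vectors. Let $V_\eta$ be the vector polynomial of degree less than $g$ with $V_\eta(B+\eta a)=v_a$ for $a=1,\dots,g$. If $L_t$ are the Lagrange polynomials for the nodes $1,\dots,T+g$, then
\begin{equation}\label{eq:toom}
\sum_{t=1}^{T+g}L_t(B+\eta a)\,Y(t)V_\eta(t)=Y(B+\eta a)v_a\ \longrightarrow\ Y(B)v_a\qquad(\eta\to0).
\end{equation}
The convergence is uniform for bounded $Y$ and $v_a$, and each $V_\eta(t)$ is linear in $(v_a)$. Thus only the $T+g$ products $Y(t)V_\eta(t)$ require neurons.

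\begin{lemma}\label{lem:vector}
For every $0<\alpha\le1$,
\[
\M(D,K)\le C(D+K^6),\qquad \M(D,K)\le C_\alpha\min\{D^{1+\alpha}+K,\ D+K^{1+\alpha}\}.
\]
\end{lemma}
\begin{proof}
Take $B=2^{\lceil K/T\rceil}$, and let the coefficients of $Y$ be the base-$B$ digits of $y$. Then $Y(B)=y$, and $0\le Y(t)<B(T+g)^T$ at the nodes. Splitting $v$ into $g$ parts, we obtain from \eqref{eq:toom}
\begin{equation}\label{eq:rec}
\M(D,K)\le(T+g)\,\M\big(\lceil D/g\rceil,\ K/T+1+T\log(T+g)\big)+CK.
\end{equation}

For integers $K$ above an absolute constant $K_*$, choose $T=\lceil\sqrt K\rceil$ and $g=K$. The new length is then at most $K'=\lfloor K^{2/3}\rfloor$. Set $a(K)=CK$ for $K\le K_*$ and $a(K)=(1+2K^{-1/2})a(K')$ otherwise. The sum of $K^{-1/2}$ along this recursion is bounded, so $a$ is bounded. For a large constant $b$, induction gives
\[
\M(D,K)\le(K+T)\big(a(K')(D/K+1)+bK^4\big)+CK\le a(K)D+bK^6.
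\]
This is the first estimate.

Next, apply \eqref{eq:rec} $h$ times with $g=T\ge2$. Since $1+T\log(2T)\le2T^2$,
\[
\M(D,K)\le C_h\Big(T^h\,\M\big(\lceil D/T^h\rceil,\ K/T^h+4T^2\big)+K+T^{h+2}\Big).
\]
With $T=\lceil D^{1/h}\rceil+1$ and the trivial estimate, this is at most $C_h(K+D^{1+2/h})$. With $T=\lceil K^{1/(h+2)}\rceil+1$ and the first estimate, it is at most $C_h(D+T^{h+12})$. It remains to take $h\ge10/\alpha$.
\end{proof}

The point $B$ in \eqref{eq:toom} need not be an integer. This allows us to multiply by irrational numbers at a cost that does not depend on the accuracy.

\begin{lemma}\label{lem:roots}
Let $P$ be a product of $r$ distinct primes, each at most $Q$, and let $j_1,\dots,j_D$ be fixed integers. For $y\in\{0,\dots,P-1\}$ and $v\in\C^D$, the map
\[
(y,v)\mapsto\big(\e(j_ay/P)\,v_a\big)_{a=1}^D
\]
has cost at most $Cr(D+Q^{14}+\log P)$.
\end{lemma}
\begin{proof}
First let $P$ be prime. With $O(P)$ neurons we obtain the indicators of all values of $y$, and hence every function of $y$. Consider the $D'$ entries with $j_a\equiv j\pmod P$. Their common multiplier is $Y(B)$, where $B=\e(1/P)$ and $Y(z)=z^{jy\bmod P}$. Apply \eqref{eq:toom} with $T=g=P$. The numbers $Y(t)$ are integers less than $(2P)^P\le2^{P^2}$, so these entries cost at most
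\[
2P\,\M\big(2\lceil D'/P\rceil,P^2\big)\le C(D'+P^{13}).
\]
Summing over the residues $j$ gives $C(D+P^{14})$.

In general, the Chinese remainder theorem gives $y/P\equiv\sum_{p\mid P}y_p/p\pmod1$, where $y_p=c_py\bmod p$ for constants $0<c_p<p$. Each $y_p$ costs $O(\log P)$ neurons. We then apply the prime case $r$ times.
\end{proof}

\subsection{Powers of the multiplier}
We need a simple spanning property of the kind used in Chung--Yao interpolation \cite{cy}.

\begin{lemma}\label{lem:span}
Let $\ell_1,\dots,\ell_s$ be linear forms in $U\le s$ variables, any $U$ of which are independent. Every polynomial of total degree at most $(s-U+1)\Delta$ is a linear combination of products $\prod_t\ell_t^{e_t}$ with $0\le e_t\le\Delta$.
\end{lemma}
\begin{proof}
If such a product has degree less than $(s-U+1)\Delta$, then at least $U$ of its exponents are less than $\Delta$. The corresponding forms span all linear forms. Multiplying the product by any variable therefore gives a combination of admissible products of the next degree.
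\end{proof}

\begin{lemma}\label{lem:powers}
Let $0<\alpha\le1$, let $T\ge2$ be an integer, and let $(A_{ij})$ be a fixed $q\times q$ matrix. For integers $0\le y<2^K$ and $v_1,\dots,v_q\in\C^\mu$, the map
\[
(y,v)\mapsto\Big(\sum_jA_{ij}\,y^{|i-j|}v_j\Big)_{i=1}^q
\]
has cost at most $C_\alpha\big(K+qK/T^2+T^{CT}(\mu q)^{1+\alpha}\big)$.
\end{lemma}
\begin{proof}
Let $\Pw(D,\Delta,K)$ be the cost of $(y,v)\mapsto(y^jv)_{0\le j\le\Delta}$ for $v\in\R^D$. Write $y=Y(B)$ with $T$ digits as before. The values $Y(1),\dots,Y(2T)$ are linear forms in the digits, and any $T$ of them are independent. By Lemma~\ref{lem:span}, the vectors $y^jv$ with $j\le T\Delta$ are linear combinations of the vectors $\prod_tY(t)^{e_t}v$ with $e_t\le\Delta$. Forming these one node at a time gives
\[
\Pw(D,T\Delta,K)\le2T\,\Pw\big((\Delta+1)^{2T}D,\ \Delta,\ K/T+2T^2\big)+CK.
\]
Use this with $\Delta=T$ and then with $\Delta=1$. Since $\Pw(D,1,K)=\M(D,K)$, Lemma~\ref{lem:vector} yields
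\begin{equation}\label{eq:powers}
\Pw(D,T^2,K)\le C_\alpha\big(K+T^{CT}D^{1+\alpha/2}\big).
\end{equation}

Next consider a diagonal map $(v_a)\mapsto(y^{e_a}v_a)$ on $\R^D$ with fixed exponents $0\le e_a\le q$. Let $S$ be the least power of two with $S\ge\max\{1,q/T^2\}$. Repeated squaring gives $y,y^2,y^4,\dots,y^S$ with $O(SK)$ neurons. Write $e_a=e_a'S+e_a''$ with $e_a'\le T^2$ and $e_a''<S$. We handle each binary digit of $e_a''$ by Lemma~\ref{lem:vector}, and $e_a'$ by \eqref{eq:powers} with the multiplier $y^S$. The total cost is at most
\begin{equation}\label{eq:diag}
C_\alpha\big(K+qK/T^2+T^{CT}D^{1+\alpha/2}\log(2q)\big).
\end{equation}

Finally, among the integers between $i$ and $j$, inclusive, let $c(i,j)$ be the one divisible by the highest power $2^\nu$ of two. It is the only multiple of $2^\nu$ in that range. Hence it takes $O(\log(2q))$ values when $i$ is fixed, and likewise when $j$ is fixed. Now
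\[
\sum_jA_{ij}y^{|i-j|}v_j=\sum_cy^{|i-c|}\sum_{j:\,c(i,j)=c}A_{ij}\,y^{|c-j|}v_j .
\]
This consists of constant linear maps and two diagonal maps of dimension $O(\mu q\log(2q))$, so \eqref{eq:diag} finishes the proof.
\end{proof}

\section{ReLU DNN and hierarchical basis for Chebyshev polynomials}\label{sec:basis}
To reach the accuracy $2^{-n}$, we split the hierarchy into two parts. The coarse levels evaluate polynomials of high degree at a point $\xi$ that shares about $\delta n$ bits with $x$. The fine levels evaluate a Taylor polynomial of fixed degree at $\xi$, using about one neuron per level.

\subsection{The coarse levels}
We choose $\xi$ by bisection on the circle, as in the CORDIC method \cite{volder}.

\begin{lemma}\label{lem:angle}
For $K\ge2$, a network with $O(K)$ neurons maps each $x\in[-1,1]$ to three numbers. At least two of them are points $\theta\in2^{-K}\Z\cap[0,\frac12)$ with $|\cos2\pi\theta-x|\le8\cdot2^{-K}$.
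\end{lemma}
\begin{proof}
Copy $c\in\{1,2,3\}$ stores $\theta$ and $\e(\theta)$, starting from $\theta=0$. For $j=2,\dots,K$, it tests whether $\cos2\pi(\theta+2^{-j})>x+c\kappa$. If so, it replaces $\theta$ by $\theta+2^{-j}$ and updates $\e(\theta)$ by switches. When all tests are exact, the final error is at most $2\pi2^{-K}+3\kappa$. We make the tests exact unless $x+c\kappa$ is within $\kappa/4$ of one of the finitely many values $\cos2\pi\theta$ on the grid. For small $\kappa$, this happens for at most one $c$.
\end{proof}

On an interval of length $2^{-K}$, about $n/K$ local basis functions give the accuracy $2^{-n}$. Passing from level $2K$ to level $K$ bit by bit would therefore cost about $n$ neurons, and all levels together about $n\log n$. Section~\ref{sec:product} reduces this total to $o(n)$.

\begin{lemma}\label{lem:coarse}
Fix $\mu$, let $n\to\infty$, and let $1\le J,K\le n$. For $\theta\in2^{-K}\Z\cap[0,1)$ there are numbers $u_j(\theta)$ with
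\[
|u_j(\theta)-\e(j\theta)|\le2^{-9n},\qquad0\le j<J,
\]
such that the maps $(\theta,w)\mapsto(u_j(\theta)w)_j$ and $(\theta,(w_j))\mapsto\sum_ju_j(\theta)w_j$, with $w,w_j\in\C^\mu$, have cost at most
\[
C\mu J+CK+o(n).
\]
Here $C$ is absolute, and the term $o(n)$ is uniform in $J$ and $K$.
\end{lemma}
\begin{proof}
\emph{The grids.} Fix $0<\beta<1/40$. Put $\lambda=\lfloor(\log n)/32\rfloor$ and $K_l=2^l\lambda$ for $l\ge0$. Let $L_1$ be the last index with $K_{L_1}\le n^\beta$, and let $L$ be the first index above $L_1$ with $K_L\ge K$. For large $n$, the interval $(2^\lambda,2^{\lambda+1}]$ contains more than $n^\beta$ primes. For $0\le l\le L_1$, let $P_l$ be the product of the first $2^l$ of them. Put $P_l=2^{K_l}P_{L_1}$ for $l>L_1$, and $P_{-1}=1$. Then $P_l$ divides $P_{l+1}$, and $2^{K_l}\le P_l\le2^{2K_l}$ for $l\ge0$.

The remainders $t_l=\theta-\lfloor P_l\theta\rfloor/P_l\in[0,1/P_l)$ satisfy
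\[
t_{-1}=\theta,\qquad t_L=0,\qquad t_l=y_l/P_{l+1}+t_{l+1},
\]
with integers $0\le y_l<P_{l+1}$. All the $y_l$ are computed with $O(K+n^\beta)$ neurons.

\emph{The local bases.} Put $q_{-1}=J$ and $q_l=\lceil20n/K_l\rceil$ for $l\ge0$. Define
\[
u^l=(\e(jt_l))_{0\le j<q_l}\quad(l<L_1),\qquad u^l=(t_l^j)_{0\le j<q_l}\quad(l\ge L_1).
\]
Thus $u^L=(1,0,\dots,0)$. We approximate $u^l$ by $M_lu^{l+1}$, where the matrix $M_l$ is obtained by keeping the terms $a<q_{l+1}$ in
\begin{align*}
\e(jt_l)&=\e(jy_l/P_{l+1})\sum_a\binom ja(\e(t_{l+1})-1)^a&&(l<L_1-1),\\
\e(jt_l)&=\e(jy_l/P_{l+1})\sum_a\frac{(2\pi{\rm i}j)^a}{a!}\,t_{l+1}^a&&(l=L_1-1),\\
t_l^j&=\sum_a\binom ja(y_l/P_{l+1})^{j-a}\,t_{l+1}^a&&(l\ge L_1).
\end{align*}
In the maximum norm, $M_l$ has norm at most $2^{10q_l}$. Since $t_{l+1}^{q_{l+1}}\le2^{-20n}$, the truncation error is at most $2^{10(q_l+q_{l+1})-20n}$. Moreover, $\sum_{l=0}^Lq_l=o(n)$. Hence
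\[
u(\theta):=M_{-1}M_0\cdots M_{L-1}u^L
\]
differs from $u^{-1}$ by at most $(L+1)2^{10J+o(n)-20n}\le2^{-9n}$.

\emph{The cost.} The first map applies these matrices to $\mu$ vectors at once. The second applies their transposes in the reverse order, and the same estimates hold for it.

For $l<L_1$, the matrix $M_l$ is a constant matrix followed by a diagonal one. Lemma~\ref{lem:roots} applies with $r=2^{l+1}$ and $Q^{14}+\log P_{l+1}=O(\sqrt n)$. The level $l=-1$ costs $C(\mu J+\sqrt n)$. Since $2^lq_l\le21n/\lambda$ and $L_1\le\beta\log n$, the levels $0\le l<L_1$ together cost at most
\[
C\sum_{l=0}^{L_1-1}2^l(\mu q_l+\sqrt n)\le C\mu\beta n+o(n).
\]

For $L_1\le l<L$, we apply Lemma~\ref{lem:powers} with $T=\lceil(\log n)^{2/3}\rceil$, so that $T^{CT}=n^{o(1)}$. The multiplier $y_l$ has at most $4K_l$ bits. We take $\alpha=\beta$ if $K_l<n^{0.6}$, and $\alpha=1$ otherwise. Since $K_l>n^\beta/2$, in both cases $q_l^{1+\alpha}=O(n^{1-\beta^2})$. There are $O(\log n)$ levels, and $q_lK_l=O(n)$. They therefore cost at most
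\[
CK+O\big(n^{0.6}+n(\log n)^{-1/3}+n^{1-\beta^2+o(1)}\big)=CK+o(n),
\]
with $C$ absolute. As $\beta$ is arbitrarily small, the lemma follows.
\end{proof}

\subsection{The fine levels}
The constant $\frac12$ in \eqref{eq:additive} leaves only one neuron per fine level, exactly as in \eqref{eq:square}. We perturb the sawtooth functions so that they also carry out multiplications.

\begin{lemma}\label{lem:fold}
Fix integers $H\ge1$ and $T\ge2$, and let $b=T^2r$ with an integer $r\ge1$. For all $R,\tau>0$ there is a network with at most $(1+C/T)Hb+C_{H,T}$ neurons, inputs $x\in[0,1]$ and $w_1,\dots,w_H\in[-R,R]$, and outputs $\widehat Y_{c,h},Z_{c,h}$ for $1\le c\le5$ and $1\le h\le H$, with the following properties.

The outputs with index $h$ are not connected to $w_{h+1},\dots,w_H$. For every input, at least three values of $c$ are \emph{good}, meaning that there are integers $|Y_h|\le2^{b+2}$, depending on $c$, with
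\[
\Big|x-\sum_{h=1}^H2^{-hb}Y_h\Big|\le2^{2-Hb},\qquad|\widehat Y_{c,h}-Y_h|\le\tau,\qquad Z_{c,h}=Y_hw_h .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a perturbed sawtooth chain.} We use blocks $i=1,\dots,HT^2$. Each $T$ consecutive blocks form a \emph{group}, and each $T$ consecutive groups form a \emph{batch}. For a block $i$ in batch $h$, put
\[
\omega_i=2^{hb-ir},\qquad a_i=1+\eta\omega_iw_h,\qquad z_i=2^r(s_{i-1}+\gamma_i),\qquad s_0=x.
\]
Here $\gamma_i\ge0$ vanishes unless $i$ begins a group. Obtain $s_i$ from $z_i$ by applying $z\mapsto|z-2^ja_i|$ for $j=r-1,\dots,0$. The chain has $Hb$ neurons, and undoing the absolute values gives
\begin{equation}\label{eq:block}
z_i=a_i\nu_i+\sigma_is_i,\qquad\nu_i\in\Z,\quad|\nu_i|<2^r,\quad\sigma_i=\pm1 .
\end{equation}

We will choose the $\gamma_i$, then a number $0<\kappa<1/10$, and then $\eta>0$, each sufficiently small. We write $\approx$ for equality up to an error that these choices make uniformly as small as we wish. Without perturbations, $s_i=1-g_{ir}(x)\in[0,1]$. By continuity, the input and the output of each group satisfy
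\begin{equation}\label{eq:group}
s_{\rm out}\approx\dist(2^{Tr}s_{\rm in},2\Z+1).
\end{equation}

For a group $G$, compute with $O_T(1)$ neurons
\[
\rho_G=\min\Big\{\Big\langle2\sum_{i\in G}e_is_i\Big\rangle:\ 0\ne e\in\{-1,0,1\}^G\Big\}.
\]
Suppose that $\eta=0$. As functions of the shifted input of the group, the $s_i$ have slopes $\pm2^r,\dots,\pm2^{Tr}$. No sum above has a zero slope, so $\rho_G$ has finitely many zeros on bounded intervals. The map from $x$ to that input is finite-to-one. We can therefore choose the shifts $\gamma_i$ one after another so that no two functions $\rho_G$ vanish at the same $x\in[0,1]$. By compactness, we can then choose $\kappa$ and $\eta$ so that, for every input,
\begin{equation}\label{eq:onebad}
\rho_G<12\kappa\ \text{ for at most one group }G,\qquad\sum_i|(a_i-1)\nu_i|\le\kappa/8 .
\end{equation}

\emph{Step 2: recovering the signs.} For a group $G$ and a candidate $\sigma'\in\{\pm1\}^G$, put $z=\sum_{i\in G}z_i$ and $z'=\sum_{i\in G}\sigma_i's_i$. By \eqref{eq:block} and \eqref{eq:onebad}, $\langle z-z'\rangle\le\kappa/8$ if $\sigma'=\sigma$, and $\langle z-z'\rangle\ge\rho_G-\kappa/8$ otherwise. We also have
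\begin{equation}\label{eq:phases}
\langle z-z'\rangle\le|\langle z\rangle-\langle z'\rangle|+|\langle z+\tfrac14\rangle-\langle z'+\tfrac14\rangle|\le2\langle z-z'\rangle .
\end{equation}
This follows from $|\langle z\rangle-\langle z'\rangle|=\min\{\langle z-z'\rangle,\langle z+z'\rangle\}$ and $\langle t\rangle+\langle t+\frac12\rangle=\frac12$.

The two sawtooth values $\langle z\rangle$ and $\langle z+\frac14\rangle$ take $2r+O_T(1)$ neurons and serve all candidates. Since $|z'|\le2T$, the other terms in \eqref{eq:phases} take $O_T(1)$ neurons. Testing the middle expression against $\kappa/2$ identifies all signs in $G$ whenever $\rho_G\ge\kappa$.

\emph{Step 3: repairing the exceptional group.} From here on we use five copies. Copy $c$ \emph{flags} $G$ if $\rho_G<2c\kappa$, by a test that is exact unless $|\rho_G-2c\kappa|<\kappa/2$. By \eqref{eq:onebad}, at most one copy has an inexact test, and at most one group is flagged.

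In each batch, the copy uses switches to select the input $s_{\rm in}$ of the flagged group, or zero if there is none. It computes $F=\lfloor2^{Tr}s_{\rm in}+c\kappa\rfloor$ and its bits with $O(Tr)$ neurons. This is exact unless $\langle2^{Tr}s_{\rm in}+c\kappa\rangle<\kappa/4$, which spoils at most one more copy. We show that the remaining copies are good.

If $F$ is odd, put $(\nu,\sigma)=(F,1)$, and otherwise put $(\nu,\sigma)=(F+1,-1)$. By \eqref{eq:group},
\begin{equation}\label{eq:merged}
2^{Tr}s_{\rm in}\approx\nu+\sigma s_{\rm out},\qquad|\nu|\le2^{Tr}+1 .
\end{equation}
Treat the flagged group as one merged block with these data and with the index of its last block. All signs are now known. Let $\pi_i$ be the product of the signs preceding block $i$, and define
\[
Y_h=\sum_{i\text{ in batch }h}\omega_i\pi_i\nu_i .
\]
A geometric sum gives $|Y_h|\le2^{b+2}$. Unrolling \eqref{eq:block} and \eqref{eq:merged} gives $x\approx\sum_h2^{-hb}Y_h\pm2^{-Hb}s_{HT^2}$, which proves the first assertion.

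\emph{Step 4: reading the products.} For each unflagged block, switches give
\[
A_i=\pi_i(z_i-\sigma_is_i)=\pi_i\nu_i+\eta\,\omega_i\pi_i\nu_iw_h .
\]
The sum of the $A_i$ over a batch is within $\kappa/8$ of the integer $\sum\pi_i\nu_i$, which has only $r+O_T(1)$ bits. We round, subtract, and divide by $\eta$. This gives the unflagged part of $Y_hw_h$ exactly. The merged block contributes the product of $\nu$ with $\omega_i\pi_iw_h$. We select the latter by switches and multiply with $O(Tr)$ neurons. This defines $Z_{c,h}$. Replacing $\pi_i\nu_i$ by $A_i$ in the unflagged terms of $Y_h$ defines $\widehat Y_{c,h}\approx Y_h$.

Steps 2--4 use $O(HTr)+C_{H,T}$ neurons, and $HTr=Hb/T$. The outputs of a batch involve only that batch and the earlier ones.
\end{proof}

Each digit can thus be multiplied by one real number at almost no extra cost. The next lemma turns this into arbitrary fixed powers acting on a vector.

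\begin{lemma}\label{lem:fine}
Fix $p$, $\mu$, and $\delta>0$. For all large $k$ and all $R,\tau>0$, there is a network with at most $(1+\delta)k$ neurons, inputs $x\in[-1,1]$ and $v\in[-R,R]^\mu$, and five lists of outputs. For every input, at least three lists are within $\tau$ of $(X^jv)_{0\le j\le p}$, where $X$ may depend on the list and $|x-X|\le2^{-k}$.
\end{lemma}
\begin{proof}
After an affine change of variable, we may take $x\in[0,1]$. It suffices to obtain $(1+C\delta)k+O(1)$ neurons for $\delta<1$, with $C$ absolute.

We start with an aggregation identity in the spirit of \cite{bini,pan}. If $y=\sum_{i=1}^T\lambda_iY_i$ with constants $\lambda_i$, and $Z_i=Y_i(v_1+\eta\lambda_iv_2)$, then
\[
yv_1=\lim_{\eta\to0}\sum_i\lambda_iZ_i,\qquad yv_2=\frac1\eta\Big(\sum_iZ_i-\Big(\sum_iY_i\Big)v_1\Big).
\]
Take the tensor product of $\ell$ such bilinear identities. The weights $2^{bj}$, $0\le j<T^\ell$, factor over the base-$T$ digits of $j$, so we obtain the following scheme. A number with $T^\ell$ digits in base $2^b$ is multiplied by a vector in $\R^{2^\ell}$, to any accuracy, using $(T+1)^\ell$ products. Each product is a sum of digits times a linear form in the vector. Among them, $T^\ell$ products use a single digit, one product for each digit.

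Choose $U\ge p/\delta$, then $\ell$ with $2^\ell\ge5\cdot2^U\mu$, and then $T$ with $(1+1/T)^\ell\le1+\delta$. Apply Lemma~\ref{lem:fold} with $H=UT^\ell$ and the least $r$ for which $Hb\ge k+2$. For a good copy, collect the digits into $U$ consecutive runs, so that
\[
X:=\sum_h2^{-hb}Y_h=\sum_{i=1}^U2^{-iHb/U}y_i,\qquad y_i\in\Z,\quad|y_i|\le2^{Hb/U+3}.
\]

We proceed in stages $i=1,\dots,U$. Before stage $i$, each good copy holds approximations of the products of $v$ with all square-free monomials in $y_1,\dots,y_{i-1}$. Clip the entries of all five copies to a range that contains those of the good copies, and concatenate them into one vector. Apply the above scheme to this vector and $y_i$. The linear forms attached to single digits are the same for all copies, and we feed them to the inputs $w_h$ of the $i$th run. This is allowed because they depend only on earlier batches, and they are bounded because of the clipping. Each copy reads these products from $Z_{c,h}$. It computes the other products, at most $\delta T^\ell$ in number, with $Cb+O(1)$ neurons each. It then appends its own part of the result to its list.

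After stage $U$, each copy extends its list in the same way by the $p$ further multipliers $\sum_ii^ay_i$, $a=1,\dots,p$. Here we use Lemma~\ref{lem:vector} with $\alpha=1$, at a total cost of $CpHb/U+O(1)$. All square minors of $(i^a)$ are nonzero, since they are generalized Vandermonde determinants with positive nodes. Thus any $U$ of our $U+p$ linear forms in $y_1,\dots,y_U$ are independent. By Lemma~\ref{lem:span} with $\Delta=1$, each $X^jv$ with $j\le p$ is a fixed linear combination of the entries of the list.

The total is $(1+C\delta)Hb+O(1)$ neurons, and $Hb=k+O(1)$. All errors can be made arbitrarily small without changing this count.
\end{proof}

\subsection{Approximation property for polynomials}
Let $T_j$ denote the Chebyshev polynomials, so that $T_j(\cos2\pi\theta)={\rm Re}\,\e(j\theta)$. In the first theorem below the neurons are common to all polynomials. In the second they may depend on the polynomial.

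\begin{theorem}\label{thm:features}
Let $m\ge2$, $0<\varepsilon<1$, and $\delta>0$. There is a network on $[-1,1]$ with
\[
N\le C_\delta m+\left(\tfrac12+\delta\right)\log\tfrac1\varepsilon
\]
neurons such that $\dist(T_j,V_N)\le\varepsilon$ for all $j\le m$. Conversely, if $\varepsilon<1/(2m)$, every network with this approximation property has
\[
N\ge m+\tfrac12\log\tfrac1\varepsilon-C\log m .
\]
\end{theorem}

\begin{theorem}\label{thm:poly}
Let $d\in\{1,2\}$, $m\ge2$, $0<\varepsilon<1$, and $\delta>0$. Every $f\in\mathcal P_m$ with $\|f\|\le1$ satisfies
\[
N(f,\varepsilon)\le C_\delta m^{d/2}+\left(\tfrac d2+\delta\right)\log\tfrac1\varepsilon .
\]
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Put $J=\lceil\sqrt{m+1}\rceil$ in Theorem~\ref{thm:poly} with $d=1$, and $J=m+1$ in the other two cases. We may assume $\delta<1/2$. It suffices to reach the error $2^{-n}$ with
\begin{equation}\label{eq:goal}
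C_\delta J+(d/2+C\delta)n
\end{equation}
neurons for all $n\ge\max\{J,n_0(\delta)\}$. Indeed, we can then take $n=\max\{J,n_0,\lceil\log(1/\varepsilon)\rceil\}$ and rename $\delta$. Note that $m\le n^2$.

Set $K=\lceil\delta n\rceil$, $p=\lceil2/\delta\rceil$, and $k=\lceil(\frac12+\delta)n\rceil$. Let $f\in\mathcal P_m$ with $\|f\|\le1$, and let $P_\xi$ be its Taylor polynomial of total degree $p$ at $\xi\in[-1,1]^d$. By Markov's inequality, the derivatives of $f$ of order at most $p+1$ are bounded by $n^{O(1)}$, with constants depending on $\delta$. Suppose that $|x-\xi|_\infty\le8\cdot2^{-K}$ and $|x-X|_\infty\le2^{-k}$. Then
\[
\Lambda:=P_\xi(X)+\nabla P_\xi(X)\cdot(x-X)
\]
satisfies $|f(x)-\Lambda|\le n^{O(1)}(2^{-Kp}+4^{-k})\le2^{-n-1}$. With $x_0:=1$, we can expand
\begin{equation}\label{eq:tangent}
\Lambda=\sum_{|a|\le p}\sum_{i=0}^d\psi_{a,i}(\xi)\,X^ax_i,\qquad\psi_{a,i}\in\mathcal P_m,\quad\|\psi_{a,i}\|\le n^{O(1)} .
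\end{equation}

Apply Lemma~\ref{lem:fine} to $x_1$ and the vector $(x_0,\dots,x_d)$. If $d=2$, apply it again to $x_2$ and the five resulting lists. This gives $5^d$ candidates for $(X^ax_i)$ with $d(1+\delta)k$ neurons. Collect them in one real vector $w$, whose dimension depends only on $\delta$. Lemma~\ref{lem:angle} gives $3^d$ candidates for $\theta$, and we put $\xi_i=\cos2\pi\theta_i$. For each of these candidates we use Lemma~\ref{lem:coarse} as follows.
\begin{itemize}
\item For Theorem~\ref{thm:features}, the real part of the first map gives $T_j(\xi)w$ for all $j\le m$. For every $f$, the expression \eqref{eq:tangent} is linear in these outputs.
\item For Theorem~\ref{thm:poly} with $d=2$, write each $\psi$ as $\sum c_{jj'}T_j(\xi_1)T_{j'}(\xi_2)$. Apply the first map at $\theta_1$, then the constant matrices $(c_{jj'})$, and then the second map at $\theta_2$. We take real parts after each map.
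\item For Theorem~\ref{thm:poly} with $d=1$, write $\psi(\xi)={\rm Re}\sum_{j,j'<J}c_{j+Jj'}\,\e(j\theta)\,\e(j'J\theta)$. Apply the first map at $\theta$, then the constant matrices, and then the second map at $J\theta\bmod1$.
\end{itemize}
Each map treats all the $\psi$ and all entries of $w$ at once, so the cost is $C_\delta J+CK+o(n)$. The error added to \eqref{eq:tangent} can be kept below $n^{O(1)}2^{-9n}$. Iterated medians now give the error $2^{-n}$ at every $x$. They take $O(1)$ neurons for each polynomial, and hence $O(m)$ neurons for $T_0,\dots,T_m$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the lower bound]
Choose $\Phi_j\in V_N$ with $\|T_j-\Phi_j\|\le\varepsilon$ for $2\le j\le m$. By linear algebra, there are coefficients with $\sum_j|c_j|=1$ such that $\sum_jc_j\Phi_j$ does not use the last $\min\{N,m-2\}$ neurons. This combination is within $\varepsilon$ of $g=\sum_jc_jT_j$.

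A Chebyshev coefficient is at most twice the uniform norm, so $g$ has distance at least $1/(2m)>\varepsilon$ from the affine functions. It follows that $N>m-2$, that $N(g,\varepsilon)\le N-m+2$, and that $\|g''\|\ge1/m$. By Markov's inequality, $|g''|\ge1/(2m)$ on an interval of length $1/(2m^2)$. Lemma~\ref{lem:regions} finishes the proof.
\end{proof}

We can now replace $\{g_\ell\}$ by a sequence of neurons whose span has spectral accuracy.

\begin{corollary}\label{cor:basis}
There are absolute constants $c,N_0>0$ and one infinite sequence of neurons $\phi_1,\phi_2,\dots$ of the form \eqref{eq:net} such that, for all $f\in C[-1,1]$ and $N\ge N_0$,
\[
\dist(f,V_N)\le E_{\lfloor cN\rfloor}(f)+2^{-cN}\|f\| .
\]
In particular, $\dist(f,V_N)$ decays geometrically for every $f$ that is analytic on $[-1,1]$.
\end{corollary}
\begin{proof}
List the networks of Theorem~\ref{thm:features} for $m=2,4,8,\dots$, with $\varepsilon=2^{-3m}$ and $\delta=1$, one after another. The first $N$ neurons contain such a network with $m\ge cN$. The best approximation to $f$ in $\mathcal P_m$ has Chebyshev coefficients of modulus at most $4\|f\|$. Its distance to $V_N$ is therefore at most $4(m+1)2^{-3m}\|f\|\le2^{-m}\|f\|$.
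\end{proof}

\section{How far does super-approximation extend?}\label{sec:extend}
For $s\ge1$, the Gevrey class $G^s([-1,1]^d)$ consists of the smooth functions with $\|\partial^af\|\le A^{|a|+1}(|a|!)^s$ for some $A$ and all multi-indices $a$. The case $s=1$ gives the analytic functions. For $f\in G^s$, the periodic function $f(\cos t_1,\dots,\cos t_d)$ is also of Gevrey order $s$. The decay of its Fourier coefficients gives the classical estimate
\begin{equation}\label{eq:gevrey}
E_m(f)\le C_f\exp(-c_fm^{1/s}).
\end{equation}

For polynomials with many more than $n^2$ coefficients, we combine Lemma~\ref{lem:vector} with the technique of storing several coefficients in the bits of one weight \cite{bmm,yarotsky18}.

\begin{lemma}\label{lem:pack}
Fix $d\ge1$ and $\eta>0$. If $n$ is large, $m^d\ge n^{2+\eta}$, and $m\le2^n$, then every $f\in\mathcal P_m$ with $\|f\|\le1$ satisfies $N(f,2^{-n})\le C_\eta(m^dn)^{1/3}$.
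\end{lemma}
\begin{proof}
Constants in this proof may depend on $\eta$. Apply Lemma~\ref{lem:angle} with $K=4n$ to each coordinate. By Markov's inequality and iterated medians, it suffices to approximate
\[
f(\cos2\pi\theta_1,\dots,\cos2\pi\theta_d)=\sum_{|j|_\infty\le m}c_j\,\e(j\cdot\theta),\qquad|c_j|\le1,
\]
within $2^{-n-1}$ for $\theta$ on the grid. Multiplication by one fixed $\e(j\cdot\theta)$ takes $O(n)$ switches, controlled by the bits of $\theta$.

Let $b$ be minimal with $2^{b-1}>m$. Each coordinate of $j$ is a subset sum of $\{1,2,\dots,2^{b-2},-2^{b-1}\}$, so the frequencies are indexed by $db$ bits. Write $2^{db}=A^2S$, where $A\asymp(m^dn)^{1/3}$ and $S\asymp A/n$ are powers of two. Splitting the bits accordingly, the sum becomes
\[
\sum_{0\le t<S}U''_tR_t,\qquad R_t=\sum_{0\le a,a'<A}c_{a,a',t}\,U_aU'_{a'},
\]
where all entries of $U,U',U''$ have the form $\e(j\cdot\theta)$.

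Since $A\ge cn^{1+\eta/3}$, there is $0<\alpha\le1$ with $A^\alpha n^{1+\alpha}\le CA$. By splitting their bits further, we write $U$ and $U'$ as tensor products of $O(1)$ factors, each with at most $A^\alpha$ entries. Compute these entries and round them to the lattice $2^{-(d+3)n}\Z[{\rm i}]$, using $O(A^\alpha n)$ neurons. Round the constants $c_{a,a',t}$ in the same way. This changes the sum by $O(2^{-3n})$.

After clearing denominators, the $R_t$ are Gaussian integers of modulus less than $2^{C_1n-1}$ for an integer constant $C_1$. We compute the single Gaussian integer
\[
\sum_t2^{C_1nt}R_t=\sum_{a,a'}\Big(\sum_t2^{C_1nt}c_{a,a',t}\Big)U_aU'_{a'} .
\]
To do so, build $U$ factor by factor, apply the constant matrix in parentheses, and contract against the factors of $U'$. A factor with $G$ entries requires $G$ products of an $O(n)$-bit Gaussian integer with a vector of dimension at most $A/G$. By Lemma~\ref{lem:vector}, this costs $C(A+Gn^{1+\alpha})\le CA$. Finally, we extract the $R_t$ as signed digits in base $2^{C_1n}$ and multiply each by $U''_t$. This takes $O(nS)=O(A)$ neurons.
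\end{proof}

\begin{theorem}\label{thm:order}
Let $d\ge1$, $s\ge1$, and $\gamma=\max\{1,(sd+1)/3\}$. Every $f\in G^s([-1,1]^d)$ satisfies
\[
N(f,\varepsilon)=O\big((\log(1/\varepsilon))^\gamma\big)\qquad(\varepsilon\to0),
\]
and some $f$ in this class attains this order. If $sd\ge2$, then for every $\lambda\ge1$ there is even an $f\in G^s([-1,1]^d)$ with $N(f,\varepsilon)\ge\lambda(\log(1/\varepsilon))^\gamma$ for all small $\varepsilon$.
\end{theorem}
\begin{proof}
By \eqref{eq:gevrey}, a degree $m\asymp n^s$ gives the accuracy $2^{-n}$. The upper bound follows from Theorem~\ref{thm:poly} if $sd\le2$, and from Lemma~\ref{lem:pack} if $sd>2$. If $sd<2$, then $d=1$, and $x^2$ attains the order by Lemma~\ref{lem:regions}.

Now let $sd\ge2$. Put $\chi_j(x)=\prod_i\cos(\pi j_i(x_i+1)/2)$ and
\[
f=\sum_{j\in\mathbb N_0^d}\omega_j\,2^{-|j|_\infty^{1/s}/A}\,\chi_j ,
\]
where $A$ is a large constant and the $\omega_j$ are independent and uniform on $[-1,1]$. Every realization lies in $G^s$ and is bounded by a constant $C_A$.

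Let $D=\lfloor(An/2)^s\rfloor$, and consider the midpoints of the uniform partition of the cube into $D^d$ cells. The $\chi_j$ with $|j|_\infty<D$ are orthogonal on this grid, and each coefficient of a combination of them is at most $2^d$ times its maximum there. Their amplitudes in $f$ are at least $2^{-n/2}$. Conditioning on the other $\omega_j$, we see that $f$ is within $2^{1-n}$ of a prescribed vector of grid values with probability at most
\begin{equation}\label{eq:prob}
\big(2^{d+1-n/2}\big)^{D^d}.
\end{equation}

A network with $N=\lceil2\lambda n^\gamma\rceil\ge n$ neurons has $P\le(N+d+1)^2$ parameters. For each grid point and each activation pattern, the pre-activations and the output are polynomials of degree at most $N+1$ in these parameters. Consider all these pre-activations, together with all differences between these outputs and the multiples of $2^{-n}$ in $[-C_A-2,C_A+2]$. This is a list of $S\le2^{CN}$ polynomials, where $C$ does not depend on $A$ once $n$ is large. If the network is within $2^{-n}$ of $f$, their signs determine its grid values up to $2^{-n}$.

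By Warren's theorem \cite{warren}, in the form given in \cite{gj}, $S\ge P$ polynomials of degree at most $\Delta$ in $P$ variables have at most $(8e\Delta S/P)^P$ sign vectors. There are thus at most $2^{CN^3}$ of them here. Since $3\gamma=sd+1$, \eqref{eq:prob} gives
\[
\mathbb P\big(N(f,2^{-n})\le N\big)\le2^{(C\lambda^3-c_sA^{sd})\,n^{sd+1}}
\]
for large $n$. For large $A$ this is summable in $n$. The Borel--Cantelli lemma and monotonicity in $\varepsilon$ finish the proof.
\end{proof}

Just below the critical classes, even the leading constant is independent of the function.

\begin{theorem}\label{thm:sharp}
Let $d\in\{1,2\}$, and let $f\in C^2([-1,1]^d)$ satisfy $\det\nabla^2f\not\equiv0$ and
\begin{equation}\label{eq:threshold}
\lim_{m\to\infty}E_m(f)^{1/m^{d/2}}=0 .
\end{equation}
Then
\[
N(f,\varepsilon)=\left(\tfrac d2+o(1)\right)\log\tfrac1\varepsilon .
\]
Equivalently, the best error with $N$ neurons is $4^{-N/d+o(N)}$. Condition \eqref{eq:threshold} holds for all univariate Gevrey functions of order $s<2$ and for all entire functions of two variables. It cannot be weakened to $\limsup_mE_m(f)^{1/m^{d/2}}<1$.
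\end{theorem}
\begin{proof}
By \eqref{eq:threshold}, the accuracy $2^{-n}$ is reached by polynomials with $m^{d/2}=o(n)$. Theorem~\ref{thm:poly} gives the upper bound, since $\delta$ is arbitrary.

For the lower bound, let $f_m$ be a best approximation to $f$ in $\mathcal P_m$. The errors decay faster than every power of $m$, so telescoping and Markov's inequality give $f_m\to f$ in $C^2$. Hence $|\det\nabla^2f_m|$ is bounded below on a fixed cube for large $m$. For $m=n^2$ and large $n$ we have $E_m(f)\le2^{-n}$, and Lemma~\ref{lem:regions} gives
\[
N(f,2^{-n})\ge N(f_m,2^{1-n})\ge dn/2-O(\log n).
\]

The two examples follow from \eqref{eq:gevrey} and from truncation of the Taylor series. Finally, every $f\in G^s$ with $sd=2$ satisfies the weaker condition. By Theorem~\ref{thm:order}, $\liminf N(f,\varepsilon)/\log(1/\varepsilon)$ is unbounded on this class. Adding a multiple of $|x|^2$ makes the Hessian nonsingular, and by \eqref{eq:square} it changes that limit by at most $d/2$.
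\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
The rigidity found in \cite{hlx} belongs to the particular basis $\{g_\ell\}$. Once skip connections are allowed, another hierarchy of neurons matches polynomial approximation on an interval, up to a constant factor in the dimension and an exponentially small term. For Gevrey classes, the worst-case number of neurons is governed by the count of linear regions when $sd<2$ and by the count of sign patterns when $sd>2$. Univariate Gevrey functions of order two and bivariate analytic functions lie exactly where the two bounds meet.

Our networks are densely connected, and the limits in Section~\ref{sec:product} require very large weights. The results therefore describe expressive power and do not provide a stable numerical method. We have not determined the best constant in front of $m$ in \eqref{eq:additive}, and we have no estimates for derivatives. An analogue of Corollary~\ref{cor:basis} in the $H^1$ norm would be of particular interest, since it would give fixed spaces of ReLU neurons in which Galerkin methods converge geometrically for analytic solutions.

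\end{document}
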